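# Covariance Estimation of Locally Stationary Processes with Unknown Time-Frequency Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate in operator norm the covariance of a Gaussian process whose stationarity length and chirp rate are unknown, temperately varying functions of time and frequency. The time-varying spectrum has $r$ derivatives, with $r$ large enough, on cells of area proportional to $A$, and it decays outside a disc of radius $M\ge NA$. From $N\le A^r\log M$ realizations, in particular from one, thresholding in frames that do not depend on the cells attains the minimax rate $(\log M/(NA))^{r/(2r+2)}$ within a factor $\log M$. Under the same decay condition, a nearly parametric rate follows for every Hörmander metric of the plane. No such result holds for general dictionaries: a covariance may be exactly diagonal in a basis drawn from polynomially many vectors and still require a superpolylogarithmic number of realizations.

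**Contents**

1. Introduction
2. Locally stationary processes
3. Estimation of covariance operators
4. Limits of basis selection

Appendix A. Proof of Theorem 2.1
Appendix B. Proof of Theorem 3.3
Appendix C. Proof of Theorem 4.1

## 1. Introduction

The covariance of a stationary process with a regular spectrum can be recovered from one record by smoothing the periodogram. For a nonstationary process, the smoothing must be done over cells of the time-frequency plane, and the right cells depend on the process. They are short near a transient, long along a sustained tone and slanted along a chirp. Their shapes are rarely known in advance.

Mallat, Papanicolaou and Zhang [16] studied rectangular cells whose length $l(t)$ depends on time. They proved that the covariance is almost diagonal in a suitable local cosine basis, and they proposed to select this basis from the data. Their aim was a small error in operator norm, which controls the eigenvalues and the variance of every linear functional of the process. They left the error analysis open. Later consistency results for best basis methods [11] concern the Hilbert–Schmidt norm and segmentations of the time axis.

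We solve the operator norm problem, up to a logarithmic factor, for cells whose length and slope are unknown functions of both time and frequency. The only constraint on their arrangement is a temperance condition of the kind used in pseudodifferential calculus. We assume that the process is Gaussian, that its time-varying spectrum has sufficiently many derivatives $r$ on each cell, and that this spectrum decays outside a disc of radius $M$.

Let $A$ be the ratio of the stationarity length to the decorrelation length. With $N$ realizations, $NA\le M$ and $N\le A^r\log M$, the expected error is at most
$$
C\log M\left(\frac{\log M}{NA}\right)^{r/(2r+2)} .
$$
Apart from the first logarithm, this cannot be improved even when the cells are known. One realization gives a consistent estimate as soon as $A/(\log M)^{3+2/r}\to\infty$.

The estimator does not search for a basis. A basis of signals that compresses the covariance has to follow the cells. We show that there is nevertheless one frame of *operators* which compresses all these covariances at once. At each scale, its elements correspond to line segments in the time-frequency plane. A large coefficient forces a long cell to lie along the segment, and long cells with different slopes cannot cross. The significant elements are therefore almost orthogonal, so errors in their coefficients do not accumulate in operator norm.

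This geometry cannot be replaced by a counting argument. We construct a dictionary of at most $D^3$ vectors in dimension $D$ for which exact diagonalization in an unknown basis does not allow consistent estimation from $\exp(c\sqrt{\log D})$ realizations.

Section 2 defines the model and states the compression theorem. Section 3 gives the estimator and its rates, and Section 4 treats general dictionaries.

## 2. Locally stationary processes

### 2.1. Time-varying spectrum

Let $X$ be a real, centered Gaussian process with paths in $\mathbf L^2(\mathbb R)$, covariance kernel $R$ and covariance operator $T$. Its time-varying spectrum is
$$
\Lambda(t,\omega)=\int R\left(t+\frac v2,\,t-\frac v2\right)e^{-i\omega v}\,dv. \tag{1}
$$
This is the Weyl symbol of $T$, and we write $T=\operatorname{Op}(\Lambda)$. For real $a,b\in\mathbf L^2(\mathbb R^2)$ we have $\operatorname{tr}(\operatorname{Op}(a)\operatorname{Op}(b))=(2\pi)^{-1}\iint ab$; see [12]. The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_h$.

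Fix $A\ge1$. To each point $z=(t,\omega)$ we attach a stationarity length $l(z)>0$, a chirp rate $s(z)\in\mathbb R$ and the norm
$$
|(x,y)|_z^2=\frac{x^2}{l(z)^2}+\frac{l(z)^2}{A^2}\,\bigl(y-s(z)x\bigr)^2 . \tag{2}
$$
The *cell* at $z$ is the ellipse $E_z=\{z':|z'-z|_z\le1\}$. It has area $\pi A$, and $l(z)/A$ plays the role of the decorrelation length. Every positive quadratic form of determinant $A^{-2}$ can be written as in (2).

Throughout the paper we fix $B\ge1$, $\nu\ge0$ and an integer $r>8\nu+4$, and we put
$$
\beta=(8\nu+4)/r<1 .
$$

**Definition 1.** The pair $(l,s)$ is a *geometry of ratio $A$* if, for all $z,z',\zeta\in\mathbb R^2$,
$$
|\zeta|_{z'}\le B\,(1+|z'-z|_z)^\nu\,|\zeta|_z . \tag{3}
$$
The class $\mathscr C(A,M)$ consists of the covariance operators $0\le T\le I$ whose spectrum is $\mathbf C^r$ and satisfies, for some geometry of ratio $A$ and all $z,\zeta$,
$$
|\partial_\zeta^k\Lambda(z)|\le|\zeta|_z^k,\qquad 0\le k\le r, \tag{4}
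$$
$$
|\Lambda(z)|\le(1+|z|/M)^{-3}. \tag{5}
$$

Here $\partial_\zeta$ is the derivative along $\zeta$. All cells have the same area, so (3) also holds with $|\zeta|_z$ and $|\zeta|_{z'}$ exchanged. There is no bound on $l$, $1/l$ or $s$.

Condition (5) limits the duration and the bandwidth of the process. The class grows with $M$, so $M$ can always be increased. Unless stated otherwise, the constants $C$ and $c$ depend only on $B$, $\nu$, $r$ and the fixed function $\psi$ of Section 2.3.

### 2.2. Pseudodifferential covariance operators

The constant geometry $l=A$, $s=0$ corresponds to the rescaled-time model of Dahlhaus [8].

Theorem 2.3 of [16] has $A=1$, $s=0$ and a length $l(t)$ that is bounded below and Hölder of order $\alpha<1/2$. With $\varrho=|t-u|/l(t)$, we then have $l(u)/l(t)\le1+C\varrho^\alpha$, while $l(u)<l(t)/2$ implies $l(t)^{1-\alpha}\le C\varrho^\alpha$. Hence (3) holds with $\nu=1$. The symbol estimates assumed there transfer to the Weyl symbol by [14], Theorem 18.5.10.

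Slanted cells are essentially different. When $|s|l^2>A^2$, a cell contains no rectangle of unit area with sides parallel to the axes, however large $A$ is.

The general framework is that of Hörmander [14]. Let $g_z$ be positive quadratic forms on $\mathbb R^2$, with Planck function $h(z)=(\det g_z)^{1/2}$ and dual forms $g_z^\sigma=g_z/h(z)^2$. They define a *Hörmander metric* if $h\le1$ and, for some structure constant $K\ge1$,
$$
\begin{gathered}
(g_{z'}/g_z)^{\pm1}\le K\quad\text{whenever } g_z(z'-z)\le1/K,\\
(g_{z'}/g_z)^{\pm1}\le K\bigl(1+g_z^\sigma(z'-z)\bigr)^K\quad\text{for all } z,z'.
\end{gathered} \tag{6}
$$
The class $S(1,g)$ is defined by the bounds $|\partial_\zeta^k\Lambda(z)|\le C_k\,g_z(\zeta)^{k/2}$ for all $k\ge0$.

**Proposition 2.1.** *Let $g$ be a Hörmander metric with $h\le h_0\le1$, and let $0<\varepsilon<1$. There is a geometry of ratio $A=h_0^{-(1-\varepsilon)}$ such that $g_z\le|\cdot|_z^2$. Its constants $B$ and $\nu$ depend only on $K$ and $\varepsilon$.*

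*Proof.* Put $|\cdot|_z^2=g_z/(Ah(z))$. This form has determinant $A^{-2}$, and it dominates $g_z$ because $Ah(z)\le h(z)^\varepsilon\le1$. A bound $(g_{z'}/g_z)^{\pm1}\le\Gamma$ gives $|\cdot|_{z'}\le\Gamma|\cdot|_z$.

If $g_z(z'-z)\le1/K$, then (3) follows from the first line of (6). Otherwise $|z'-z|_z^2\ge h(z)^{-\varepsilon}/K$, so
$$
g_z^\sigma(z'-z)\le h(z)^{-2}|z'-z|_z^2\le K^{2/\varepsilon}|z'-z|_z^{2+4/\varepsilon},
$$
and (3) follows from the second line. □

### 2.3. Compression in a fixed frame

Choose real functions $\varphi\in\mathbf C_c^\infty(1/2,2)$ and $w\in\mathbf C_c^\infty(-1,1)$, with $w$ even, such that
$$
\sum_{j\in\mathbb Z}\varphi(2^{-j}y)^2=1\quad(y>0),\qquad\sum_{m\in\mathbb Z}w(x+m)^2=1 .
$$
Let $\psi(\tau,\xi)$ be the real Schwartz function whose Fourier transform is
$$
\hat\psi(x,y)=\varphi(|y|)\,w(x/y). \tag{7}
$$
Fix an area $q\ge1$. For $\mu=(j,p,k,m)\in\mathbb Z^4$ put $H=2^j$, $L=qH$ and
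$$
\psi_\mu(t,\omega)=\psi\left(\frac tL-p,\ H\omega-k-m\Bigl(\frac tL-p\Bigr)\right),\qquad\Psi_\mu=\operatorname{Op}(\psi_\mu). \tag{8}
$$
We call $j$ the scale of $\mu$. The function $\psi_\mu$ is concentrated along a segment of duration $L$ and slope $m/(HL)$, and it oscillates across this segment. The operator $\Psi_\mu$ is self-adjoint. The coefficients of $T$ are
$$
c_\mu=\frac1q\iint\Lambda\psi_\mu=\frac{2\pi}{q}\,E\langle\Psi_\mu X,X\rangle . \tag{9}
$$

In the coordinates $(\tau,\xi)=(t/L,H\omega)$, the functions with a given $(j,m)$ are the integer translates of $\psi(\tau,\xi-m\tau)$. This shear preserves $\mathbb Z^2$, and $\hat\psi$ is supported in $(-\pi,\pi)^2$. Therefore $\sum_{p,k}c_\mu\psi_\mu$ is obtained from $\Lambda$ by the Fourier multiplier $\varphi(|y|)^2w(x/y+m)^2$. Summing over $m$ and $j$ shows that $\{q^{-1/2}\psi_\mu\}$ is a Parseval frame of $\mathbf L^2(\mathbb R^2)$. Under (5),
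$$
T=\sum_\mu c_\mu\Psi_\mu , \tag{10}
$$
with unconditional convergence in Hilbert–Schmidt norm.

This is the band-limited shearlet construction of [13], with dilations that preserve area. Integration of the Wigner–Ville distribution along lines is a classical way of detecting chirps [2]. Treating an operator scale by scale, without a basis of signals, recalls the nonstandard form of Beylkin, Coifman and Rokhlin [3]. The new point is the following estimate, which is uniform over all geometries.

**Theorem 2.1.** *Suppose that $\Lambda$ satisfies (4) for a geometry of ratio $A$. Let $1\le q\le A$ and $\theta=(q/A)^{r/2}$. Let $\eta>0$, and let $S$ be a finite set of indices of the same scale with $|c_\mu|>\eta$ for all $\mu\in S$. Then, for all real numbers $b_\mu$,*
$$
\Bigl\|\sum_{\mu\in S}b_\mu\Psi_\mu\Bigr\|\le C\max(1,\theta/\eta)^\beta\,\max_{\mu\in S}|b_\mu| . \tag{11}
$$

The proof is in Appendix A. Almost diagonalization theorems for Hörmander classes, such as [18], use wave packets built from the metric. The frame (8) does not involve the metric, so its coefficients can be estimated directly.

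## 3. Estimation of covariance operators

We observe $N\ge1$ independent realizations $X^1,\dots,X^N$.

### 3.1. Thresholding

Let $M\ge3$. The set $\mathscr I$ of indices with
$$
2^{|j|}\le M^2,\qquad|p|,|m|\le M^4,\qquad|k|\le M^5
$$
has at most $CM^{14}$ elements. We have not tried to minimize this number. For $\mu\in\mathscr I$ put
$$
\tilde c_\mu=\frac{2\pi}{qN}\sum_{n=1}^N\langle\Psi_\mu X^n,X^n\rangle,\qquad\delta_q=\left(\frac{\log M}{Nq}\right)^{1/2}.
$$
With a constant $\kappa$ that depends only on $\psi$ and is fixed below, define
$$
\tilde T_q=\sum_{\mu\in\mathscr I,\ |\tilde c_\mu|>2\kappa\delta_q}\tilde c_\mu\Psi_\mu . \tag{12}
$$
The estimator $\hat T_q$ is obtained by clipping the eigenvalues of $\tilde T_q$ to $[0,1]$. Since $0\le T\le I$, clipping moves $\tilde T_q$ by at most $\|\tilde T_q-T\|$. Hence
$$
\|\hat T_q-T\|\le\min\bigl(1,\,2\|\tilde T_q-T\|\bigr). \tag{13}
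$$

**Lemma 3.1.** *Under (5), $|c_\mu|\le CM2^{-|j|}$ for all $\mu$, and $|c_\mu|\le C/M$ for $\mu\notin\mathscr I$.*

*Proof.* We have
$$
c_\mu=\iint\Lambda\left(L(\tau+p),\frac{\xi+k+m\tau}{H}\right)\psi(\tau,\xi)\,d\tau\,d\xi .
$$
Integrating the decay of $\Lambda$ in frequency with respect to $\xi$ gives the bound $CMH$. Integrating it with respect to $\tau$ gives $CMH/|m|$. Integrating the decay in time gives $CM/L\le CM/H$.

Splitting the integral at $|\tau|=|p|/2$ gives $C(1+M/L)/|p|$. Splitting it at $|\xi|+|m\tau|=|k|/2$ gives $C(1+|m|+MH)/|k|$. The lemma follows by applying these bounds to $j$, $p$, $m$ and $k$ in turn. □

**Theorem 3.1.** *Let $1\le q\le A$, $M\ge\max(3,NA)$ and $T\in\mathscr C(A,M)$. With probability at least $1-CM^{-2}$,*
$$
\|\hat T_q-T\|\le C_*\,(\log M)\,\delta_q\max(1,\theta/\delta_q)^\beta,\qquad\theta=(q/A)^{r/2}, \tag{14}
$$
*where $C_*\ge1$ depends only on $B$, $\nu$, $r$ and $\psi$.*

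*Proof.* Write $\delta=\delta_q$ and note that $\delta\ge M^{-1/2}$. By (13) we may suppose that $\delta\le1$.

We have $\|\Psi_\mu\|_h^2=Cq$, and $\|\Psi_\mu\|\le C$ by Lemma A.3. Bernstein's inequality for Gaussian quadratic forms shows that, with probability at least $1-2e^{-x}$,
$$
|\tilde c_\mu-c_\mu|\le\frac Cq\left(\|\Psi_\mu\|_h\sqrt{\frac xN}+\|\Psi_\mu\|\frac xN\right).
$$
Take $x=16\log M$. For a suitable $\kappa$, the bound $|\tilde c_\mu-c_\mu|\le\kappa\delta$ then holds for all $\mu\in\mathscr I$ with probability at least $1-CM^{-2}$. We work on this event.

By (10), $\tilde T_q-T=\sum b_\mu\Psi_\mu$, where $b_\mu$ is the error on the coefficient $c_\mu$. If $\mu$ is retained in (12), then $|b_\mu|\le\kappa\delta<|c_\mu|$. If it is not, then $|b_\mu|=|c_\mu|\le C\delta$, by the thresholding rule or by Lemma 3.1. In all cases
$$
|b_\mu|\le C\min(|c_\mu|,\delta).
$$

Group the nonzero coefficients into layers. Layer $0$ is $\{|c_\mu|>\delta\}$, and layer $i\ge1$ is $\{2^{-i}\delta<|c_\mu|\le2^{1-i}\delta\}$. Each layer is finite because the coefficients are square summable. By Lemma 3.1, layer $i$ meets at most $C(\log M+i)$ scales. Applying Theorem 2.1 at each of these scales gives
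$$
\|\tilde T_q-T\|\le C\sum_{i\ge0}(\log M+i)\,2^{-i}\delta\,\max(1,2^i\theta/\delta)^\beta .
$$
Since $\beta<1$, summing the series and using (13) proves (14). □

Reducing thresholding to a deterministic inequality on the coefficients follows [10]. Theorem 2.1 takes the place of the unconditionality of wavelet bases used there.

### 3.2. Minimax rates

We select the area $q$ by Lepski's method [15]. Among the powers of $2$ in $[1,M/N]$, let $\hat q$ be the largest $q$ such that
$$
\|\hat T_q-\hat T_{q'}\|\le2C_*(\log M)\,\delta_{q'}
$$
for all powers of $2$ with $1\le q'\le q$. Put $\hat T=\hat T_{\hat q}$. This estimator uses $M$, $N$ and the constant $C_*$. It uses neither the geometry nor its ratio $A$.

**Theorem 3.2.** *Let $A\ge1$ and $M\ge\max(3,NA)$. If $N\le A^r\log M$, then*
$$
\sup_{T\in\mathscr C(A,M)}E\|\hat T-T\|\le C\log M\left(\frac{\log M}{NA}\right)^{r/(2r+2)} . \tag{15}
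$$
*Without the condition $N\le A^r\log M$, the bound holds with the exponent $(1-\beta)/2$ in place of $r/(2r+2)$.*

*Proof.* Put $u=\log M/(NA)$. We may suppose that $u\le1$, since the loss is at most $1$. The exceptional events of Theorem 3.1 contribute at most $CM^{-2}\log M$ to the risk, which is negligible. We work outside these events.

Let $q_*=Au^{1/(r+1)}\le A$. At $q=q_*$ we have $\theta=\delta_q=u^{r/(2r+2)}$, and $\theta\le\delta_q$ for smaller $q$. The condition $N\le A^r\log M$ means that $q_*\ge1$.

In that case, let $q_0$ be the largest power of $2$ not exceeding $q_*$. By (14), $\|\hat T_q-T\|\le C_*(\log M)\delta_q$ for all candidates $q\le q_0$. Hence $\hat q\ge q_0$ and
$$
\|\hat T-T\|\le3C_*(\log M)\,\delta_{q_0}.
$$
This proves (15). It also proves the second assertion in this case, because $r/(2r+2)\ge(1-\beta)/2$.

If $q_*<1$, compare $\hat T$ with $\hat T_1$. Now $\theta=A^{-r/2}>\delta_1$, so the error is at most $3C_*(\log M)\delta_1^{1-\beta}\theta^\beta$. Finally,
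$$
\delta_1^{1-\beta}\theta^\beta=\left(\frac{\log M}{N}\right)^{(1-\beta)/2}A^{-(4\nu+2)}\le u^{(1-\beta)/2}.\qquad\square
$$

**Corollary 3.1.** *Let $g$ be any Hörmander metric of the plane with $h\le h_0\le1$. Suppose that $0\le T\le I$, that $\Lambda\in S(1,g)$, and that (5) holds with $M\ge\max(3,N/h_0)$. For each $\varepsilon\in(0,1/2)$ there is an estimator such that*
$$
E\|\hat T-T\|\le C(\log M)^{3/2}(h_0/N)^{1/2-\varepsilon}.
$$
*The constant depends only on $\varepsilon$, the structure constant $K$ and finitely many of the bounds $C_k$. The estimator depends only on these quantities and on $M$ and $N$.*

*Proof.* Apply Proposition 2.1 and choose $r$ so that $\beta\le\varepsilon$. After dividing $X$ by a constant, $T$ belongs to $\mathscr C(h_0^{-(1-\varepsilon)},M)$. Use the second assertion of Theorem 3.2 and the inequality $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. □

The next theorem, proved in Appendix B, shows that knowledge of the geometry could improve (15) by at most the factor $\log M$.

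**Theorem 3.3.** *Suppose that $M$ exceeds an absolute constant, that $\log M\le NA\le M$ and that $N\le A^r\log M$. Every estimator $\check T$ satisfies*
$$
\sup_T E\|\check T-T\|\ge c\left(\frac{\log M}{NA}\right)^{r/(2r+2)},
$$
*where the supremum is over those $T\in\mathscr C(A,M)$ that satisfy (4) for the single geometry $l=\sqrt A$, $s=0$.*

We do not know whether the extra logarithm in (15) is necessary. For $N>A^r\log M$ we do not claim that our exponent is optimal.

Operator norm rates are known for banded, sparse and Toeplitz matrices [4, 5, 6] and for structured covariance operators [1]. They are also known for precision matrices of time series in rescaled time [9], and for pseudodifferential operators learned from input-output pairs [7]. In these works the coordinates that make the operator sparse are given. Neumann and von Sachs [17] threshold the empirical time-varying spectrum in a tensor wavelet basis, with an $\mathbf L^2$ loss and cells parallel to the axes. To our knowledge, no earlier bound is uniform over the geometries of Definition 1.

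## 4. Limits of basis selection

Section 3 of [16] poses the estimation problem for an arbitrary dictionary of orthonormal bases. In dimension $D$, the usual dictionaries contain exponentially many bases but only polynomially many vectors. The variances along all these vectors can be estimated from a number of realizations of order $\log D$. When the diagonalizing basis is known, this suffices to estimate the covariance in operator norm.

One might therefore expect the logarithmic dependence on $M$ in Theorem 3.2 to be an instance of a general principle. It is not.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For infinitely many $D$ there is a set $\mathscr A$ of at most $D^3$ unit vectors of $\mathbb R^D$ such that, whenever*
$$
N\le c\,2^{\frac12\sqrt{\log_2D}},
$$
*every estimator based on $N$ independent $\mathscr N(0,T)$ vectors satisfies*
$$
\sup_TE\|\check T-T\|\ge1/16 .
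$$
*The supremum is over the matrices $\frac12I\le T\le\frac32I$ that are exactly diagonal in an orthonormal basis contained in $\mathscr A$.*

The proof is in Appendix C. The covariance contains a sign pattern given by a polynomial over a finite field. Each eigenvector involves this polynomial on at most two lines, where it has a short description. This use of restrictions to lines comes from low degree testing [19]. A random permutation then prevents the observer from assembling the pieces.

## Appendix A. Proof of Theorem 2.1

We first construct a partition of unity, as in [14], Section 18.4. Choose a maximal family of pairwise disjoint cells $E_i=E_{z_i}$, and write $|\cdot|_i$ for the norm at $z_i$. By (3), two cells whose dilates by a fixed factor intersect have comparable norms.

Every cell meets some $E_i$, so the dilates $C_0E_i$ cover the plane for a constant $C_0$. If $2C_0E_i$ meets $E_z$, then $E_i\subset CE_z$. Comparing areas shows that this happens for a bounded number of indices $i$.

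Normalizing smooth bumps adapted to these ellipses gives functions $\chi_i\ge0$ with $\sum\chi_i=1$. Their supports lie in $2C_0E_i$ and have bounded overlap. By (4) and the Leibniz rule,
$$
|\partial_\zeta^r(\Lambda\chi_i)|\le C|\zeta|_i^r . \tag{16}
$$

Fix the scale $j$ and use the coordinates $(\tau,\xi)=(t/L,H\omega)$. Put $\gamma=(A/q)^{1/2}\ge1$, so that $\theta=\gamma^{-r}$. With $\ell_i=l(z_i)/L$ and $\sigma_i=HL\,s(z_i)$, the norms become
$$
|(x,y)|_i^2=\frac{x^2}{\ell_i^2}+\frac{\ell_i^2}{\gamma^4}(y-\sigma_ix)^2 . \tag{17}
$$
For $z=(\tau,\xi)$ and indices $\mu,\mu'$ of scale $j$, define
$$
n_\mu(z)=|\tau-p|+|\xi-k-m(\tau-p)|,\qquad d(\mu,\mu')=\min_z\,\bigl(n_\mu(z)+n_{\mu'}(z)\bigr).
$$
The first lemma finds a long cell along each significant segment.

**Lemma A.1.** *There is a constant $C_1$ with the following property. If $\rho\ge1$ and $|c_\mu|>C_1(\gamma\rho)^{-r}$, there are an index $i$ and a point $z\in\operatorname{supp}\chi_i$ such that*
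$$
n_\mu(z)\le\gamma\rho,\qquad\ell_i\ge\gamma/\rho,\qquad|\sigma_i-m|\le2\rho^2 . \tag{18}
$$

*Proof.* A translation and a shear reduce the problem to $p=k=m=0$. Then $c_\mu=\sum_i\iint\Lambda\chi_i\psi$. Call $i$ *aligned* if it satisfies the last two conditions of (18).

Suppose that $i$ is not aligned. If $\ell_i<\gamma/\rho$, take $\zeta=(0,\gamma^2/\ell_i)$. Otherwise $|\sigma_i|>2\rho^2$, and we take $\zeta=(\ell_i,\sigma_i\ell_i)$. In both cases $|\zeta|_i=1$ and $\zeta=b\,(e,1)$, with $|b|\ge\gamma\rho$ and $|e|\le1/2$.

On the support of $\hat\psi$ we have $|ex+y|\ge|y|/2\ge1/4$. Hence $\psi=(e\partial_\tau+\partial_\xi)^r\psi^e$, where the functions $\psi^e$, $|e|\le1/2$, form a bounded subset of the Schwartz space. Integrating by parts $r$ times and using (16) gives
$$
\Bigl|\iint\Lambda\chi_i\psi\Bigr|\le C(\gamma\rho)^{-r}\iint_{\operatorname{supp}\chi_i}(1+|z|)^{-3}\,dz .
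$$
By bounded overlap, the indices that are not aligned contribute at most $C(\gamma\rho)^{-r}$ in total.

If the conclusion fails, every aligned $\chi_i$ vanishes on $\{n_\mu\le\gamma\rho\}$. The aligned indices then contribute at most
$$
\iint_{n_\mu>\gamma\rho}|\psi|\le C(\gamma\rho)^{-r}.
$$
For $C_1$ large enough, this contradicts the hypothesis. □

The second lemma shows that significant segments which come close to each other have nearly the same slope.

**Lemma A.2.** *If $|c_\mu|$ and $|c_{\mu'}|$ both exceed $C_1(\gamma\rho)^{-r}$, with $\rho\ge1$, then*
$$
|m-m'|\le C\rho^{4\nu+2}\bigl(1+d(\mu,\mu')\bigr)^{2\nu}.
$$

*Proof.* Let $(i,z)$ and $(i',z')$ be given by Lemma A.1. We may suppose that $|m-m'|\ge5\rho^2$, so that $|\sigma_i-\sigma_{i'}|\ge\rho^2$. Let $z_0=(\tau_0,\xi_0)$ attain the minimum $d=d(\mu,\mu')$, and put $R=\gamma\rho+d$.

Writing $z=(\tau,\xi)$, we have
$$
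|\tau-\tau_0|+|\xi-\xi_0-m(\tau-\tau_0)|\le R .
$$
At time $\tau_0$, the line through $z$ with slope $\sigma_i$ is therefore within $3\rho^2R$ of $\xi_0$. The same holds for the line through $z'$ with slope $\sigma_{i'}$. These lines cross at a point $z_*$ whose time is within $6R$ of $\tau_0$. By (17) and (18),
$$
|z_*-z_i|_i\le2C_0+7R/\ell_i\le C\rho^2(1+d),
$$
and likewise for $i'$.

Comparing both norms with the norm at $z_*$ through (3) gives
$$
|\cdot|_i\le C\bigl(\rho^2(1+d)\bigr)^{2\nu}\,|\cdot|_{i'} .
$$
Apply this to $\zeta=(\ell_{i'},\sigma_{i'}\ell_{i'})$, for which $|\zeta|_{i'}=1$ and
$$
|\zeta|_i\ge\frac{\ell_i\ell_{i'}}{\gamma^2}|\sigma_i-\sigma_{i'}|\ge\rho^{-2}|\sigma_i-\sigma_{i'}| .
$$
Since $|m-m'|\le|\sigma_i-\sigma_{i'}|+4\rho^2$, the lemma follows. □

The last lemma does not involve the geometry.

**Lemma A.3.** *For each $n$ there is a constant $C_n$, depending only on $n$ and $\psi$, such that for all $q\ge1$ and all $\mu,\mu'$ of the same scale,*
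$$
\|\Psi_\mu\Psi_{\mu'}\|\le C_n\bigl(1+d(\mu,\mu')\bigr)^{-n}.
$$
*In particular, $\|\Psi_\mu\|\le C$.*

*Proof.* A unitary dilation reduces the problem to $H=1$ and $L=q$. Let $f_\mu(t)=k+m(t/q-p)$, and let $F_\mu$ be a primitive of $f_\mu$. Since $f_\mu$ is affine, the kernel of $\Psi_\mu$ is
$$
e^{iF_\mu(t)-iF_\mu(u)}\;G\left(\frac{t+u}{2q}-p,\ t-u\right),\qquad G(\tau,v)=\frac1{2\pi}\int\psi(\tau,\xi)e^{i\xi v}\,d\xi .
$$
The function $G$ is a Schwartz function and vanishes for $|v|\ge2$.

The kernel of $\Psi_\mu\Psi_{\mu'}$ at $(t,u)$ thus vanishes for $|t-u|>4$. Elsewhere its modulus is
$$
\Bigl|\int a_{t,u}(x)\,e^{i(F_{\mu'}-F_\mu)(x)}\,dx\Bigr| ,
$$
where $a_{t,u}$ is supported in $|x-t|\le2$. Because $q\ge1$, this amplitude and each of its derivatives are $O((1+P)^{-n})$, with $P=|t/q-p|+|t/q-p'|$.

Let $f=f_{\mu'}-f_\mu$, and let $V=|f(x_0)|$ be the minimum of $|f|$ on $[t-3,t+3]$. If $V\ge1$, the affine function $f$ has no zero within distance $1$ of the support of $a_{t,u}$. On this support we then have $|f'|\le|f|$, so $1/f$ and all its derivatives are $O(1/V)$. Repeated integration by parts gains a factor $V^{-n}$. In all cases the kernel is $O((1+P+V)^{-n})$.

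Evaluating $n_\mu+n_{\mu'}$ at $(x_0/q,f_\mu(x_0))$ shows that $d(\mu,\mu')\le P+V+6$. The kernel is therefore $O((1+d(\mu,\mu'))^{-n})$ on the band $|t-u|\le4$, and Schur's test completes the proof. □

We now prove the theorem. Take $\rho=\max(1,(C_1\theta/\eta)^{1/r})$, so that Lemma A.2 applies to every pair of indices of $S$.

Fix $\mu\in S$ and $d\ge1$. If $d(\mu,\mu')\le d$, evaluating $n_\mu$ and $n_{\mu'}$ at the minimizing point gives
$$
|p-p'|\le d,\qquad|k'-k-m(p'-p)|\le(1+|m-m'|)\,d .
$$
By Lemma A.2, at most $C\rho^{8\nu+4}d^{4\nu+2}$ indices $\mu'\in S$ satisfy $d(\mu,\mu')\le d$. Summing over dyadic values of $d$ with Lemma A.3 yields
$$
\sup_{\mu\in S}\sum_{\mu'\in S}\|\Psi_\mu\Psi_{\mu'}\|^{1/2}\le C\rho^{8\nu+4}\le C\max(1,\theta/\eta)^\beta .
$$
For a finite family of self-adjoint operators, the Cotlar–Stein lemma ([14], Lemma 18.6.5) states that $\|\sum B_\mu\|\le\sup_\mu\sum_{\mu'}\|B_\mu B_{\mu'}\|^{1/2}$. Applying it to $B_\mu=b_\mu\Psi_\mu$ proves (11). □

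## Appendix B. Proof of Theorem 3.3

For $z=(t,\omega)$ let $e_z(x)=\pi^{-1/4}e^{i\omega x-(x-t)^2/2}$, and put
$$
\mathcal T(b)=\frac1{2\pi}\iint b(z)\,\langle\,\cdot\,,e_z\rangle\,e_z\,dz .
$$
We use the following standard facts [12].

- The map $\mathcal T$ preserves positivity, and $\mathcal T(1)=I$.
- The Weyl symbol of $\mathcal T(b)$ is $b*\pi^{-1}e^{-|z|^2}$. The operator is real if $b$ is real and even in $\omega$.
- We have $|\langle e_z,e_{z'}\rangle|^2=e^{-|z-z'|^2/2}$.
- The squared moduli of the Hermite coefficients of $e_z$ form the Poisson distribution with mean $|z|^2/2$.

By the last fact and radial symmetry, $T_*=\mathcal T(e^{-|z|^2/M^2})$ is diagonal in the Hermite basis, with eigenvalues $(1+2/M^2)^{-n-1}$. Hence
$$
\|T_*^{-1/2}e_z\|^2=(1+2/M^2)\,e^{|z|^2/M^2}. \tag{19}
$$

Let $q=A(\log M/(NA))^{1/(r+1)}$ and $\theta=(q/A)^{r/2}$. The hypotheses give $1\le q\le A\le M$. Moreover $Nq\theta^2=\log M$, and $\theta$ is the rate to be proved.

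Choose a smooth radial function $0\le b\le1$ that equals $1$ on the unit disc and vanishes for $|z|\ge2$. For $1\le i\le\sqrt M/12$ put
$$
z_i=(10i\sqrt q,\,0),\qquad b_i(z)=b\bigl((z-z_i)/\sqrt q\bigr).
$$
These functions are supported in $|z|\le M$. With $0<c_0,c_1\le1$, define
$$
T_0=c_0T_*,\qquad T_i=T_0+c_0c_1\theta\,\mathcal T(b_i).
$$

The derivatives of order $k\le r$ of the symbol of $T_i$ are bounded by
$$
Cc_0\bigl(M^{-k}+\theta q^{-k/2}\bigr)\le Cc_0A^{-k/2}.
$$
Since $b_i\le e^{1-|z|^2/M^2}$, the symbol is also bounded by $Cc_0(1+|z|/M)^{-3}$. For $c_0$ small, all the $T_i$ therefore belong to the stated class.

For $i\ne i'$, testing with $e_{z_i}$ gives
$$
\|T_i-T_{i'}\|\ge c_0c_1\theta\,(1-e^{-1/2}-e^{-32})\ge c_0c_1\theta/3 .
$$

The positive operator $Y_i=T_0^{-1/2}(T_i-T_0)T_0^{-1/2}$ has norm at most $ec_1\theta$. By (19), its trace is at most $Cc_1\theta q$. The Kullback–Leibler divergence of the law of $N$ realizations under $T_i$ from their law under $T_0$ is thus
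$$
\frac N2\operatorname{tr}\bigl(Y_i-\log(I+Y_i)\bigr)\le\frac N4\operatorname{tr}Y_i^2\le Cc_1^2Nq\theta^2=Cc_1^2\log M .
$$
There are $\lfloor\sqrt M/12\rfloor$ hypotheses. For $c_1$ small and $M$ large, Fano's lemma [20] shows that every test among them has an error probability of at least $1/2$ under some hypothesis. Together with the separation of the $T_i$, this proves the theorem. □

## Appendix C. Proof of Theorem 4.1

The notation of this appendix is independent of that of the preceding ones.

*Points and lines.* Let $m$ be a large integer and $\mathbb F$ the field with $Q=2^m$ elements. The space $\mathbb F^m$ has $n=Q^m$ points and $n_1$ affine lines, with $Q^{2m-2}\le n_1\le Q^{2m}$. Each point lies on $d=(n-1)/(Q-1)$ lines.

Let $Z$ be the $n\times n_1$ incidence matrix divided by $\sqrt{dQ}$. Let $u\in\mathbb R^n$ and $s\in\mathbb R^{n_1}$ be the constant positive unit vectors, and put $\Pi=I-ss^t$. Two distinct points lie on exactly one line, so
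$$
Zs=u,\qquad ZZ^t=uu^t+\lambda(I-uu^t),\qquad\lambda=\frac{d-1}{dQ}\le\frac1Q .
$$

Put $W=\sqrt{1-\lambda}\,\Pi$, and let $e_\ell$ be the coordinate vector of the line $\ell$. In $\mathbb R^n\oplus\mathbb R^{n_1}$ consider the vector $(0,s)$, the vectors $(Ze_\ell,We_\ell)$, and, for each unordered pair of distinct lines, the vector
$$
n_1^{-1/2}\left(-\sqrt{\frac{1-\lambda}{\lambda}}\;Z(e_\ell-e_{\ell'}),\ \sqrt\lambda\,(e_\ell-e_{\ell'})\right).
$$
There are $D_0=1+n_1+\binom{n_1}2$ of these vectors. The identities
$$
\sum_{\{\ell,\ell'\}}(e_\ell-e_{\ell'})(e_\ell-e_{\ell'})^t=n_1\Pi,\qquad Z\Pi Z^t=\lambda(I-uu^t)
$$
show that their outer products sum to the identity.

The matrix having these vectors as columns therefore has orthonormal rows. Adding a third block of rows completes it to an orthogonal matrix of order $D_0$. Denote its columns by $o_0$, $o_\ell$ and $o_{\ell\ell'}$. The columns $o_\ell$ form a matrix $U$ with three blocks $Z$, $W$ and $Y$. Since $U^tU=I$,
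$$
\Gamma:=Z^tZ+Y^tY=I-W^2=ss^t+\lambda\Pi . \tag{20}
$$

*The covariances.* Fix a map $\chi:\mathbb F\to\{-1,1\}$ that takes each value equally often. For a multilinear polynomial $f$ on $\mathbb F^m$, let $S_f$ be the diagonal matrix with entries $\chi(f(x))$. For a permutation matrix $\pi$ of the lines, put $O=\operatorname{diag}(S_f,\pi^t,I)$ and
$$
U_{f,\pi}=OU\pi=\begin{pmatrix}S_fZ\pi\\W\\Y\pi\end{pmatrix},\qquad T_{f,\pi}=I+\frac12\begin{pmatrix}0&U_{f,\pi}^t\\U_{f,\pi}&0\end{pmatrix}.
$$
The dimension $D=n_1+D_0$ satisfies $n_1^2/2\le D\le n_1^2\le2^{4m^2}$.

An orthonormal basis of eigenvectors of $T_{f,\pi}$ consists of the vectors $(e_\ell,\pm U_{f,\pi}e_\ell)/\sqrt2$, with eigenvalues $1\pm\frac12$, and the vectors $(0,Oo_{\ell\ell'})$ and $(0,o_0)$, with eigenvalue $1$.

Each of these vectors is determined by a sign, at most four lines, and the restrictions of $f$ to at most two of them. Such a restriction is a polynomial of degree at most $m$ in one variable, so there are at most $Q^{m+1}$ possibilities. As $f$ and $\pi$ vary, the eigenvectors thus range over a set $\mathscr A$ with
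$$
|\mathscr A|\le2n_1^2Q^{m+1}+n_1^4Q^{2m+2}+1\le D^3
$$
for large $m$.

*The data carry little information about $f$.* Let $T_0$ be obtained from $T_{f,\pi}$ by replacing the blocks $S_fZ\pi$ and $Y\pi$ with zero. Let $P_0$ be the law of $N$ observations with covariance $T_0$. Let $P_f$ be their law under $T_{f,\pi}$, averaged over a uniform $\pi$.

For centered Gaussian densities $p_0,p_1,p_2$ with covariances $T_0$, $T_0+\Delta_1$ and $T_0+\Delta_2$, Gaussian integration gives
$$
\int\frac{p_1p_2}{p_0}=\det\bigl(I-T_0^{-1}\Delta_1T_0^{-1}\Delta_2\bigr)^{-1/2}, \tag{21}
$$
provided that $\|T_0^{-1/2}\Delta_iT_0^{-1/2}\|<1$.

We apply this to $T_{f,\pi}$ and $T_{f,\pi'}$. The perturbations are supported on the first $n_1$ coordinates and on the coordinates of the blocks $Z$ and $Y$. There $T_0^{-1}$ compresses to $\operatorname{diag}(R,I)$, with $R=(I-W^2/4)^{-1}\le\frac43I$. Since $\|\Delta_i\|=1/2$, the proviso holds.

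By (20), $R$ and $\Gamma$ commute with all permutations, and
$$
\tfrac14R\Gamma=\tfrac14ss^t+x\Pi,\qquad x=\frac{\lambda}{3+\lambda}\le\frac1{3Q}.
$$
The determinant in (21) factors as $\det(I-\frac14R\Gamma\pi^t\pi')\det(I-\frac14R\Gamma\pi\pi'^t)$, and the two permutations have the same cycle type. If $\pi^t\pi'$ has $C_k$ cycles of length $k$, then
$$
\int\frac{p_1p_2}{p_0}=\frac43(1-x)\prod_k(1-x^k)^{-C_k}.
$$

For a uniform permutation, counting ordered choices of cycles gives
$$
E\prod_k\binom{C_k}{j_k}\le\prod_k\frac{k^{-j_k}}{j_k!}.
$$
Hence $E\prod_k(1+t_k)^{C_k}\le\exp(\sum_kt_k/k)$ for all $t_k\ge0$. Take $t_k=(1-x^k)^{-N}-1$. If $N\le Q$, then $\sum_kt_k\le C$, and therefore
$$
\operatorname{KL}(P_f,P_0)\le\log\int\left(\frac{dP_f}{dP_0}\right)^2dP_0\le N\log\frac43+C . \tag{22}
$$

*Estimation requires much information about $f$.* The unit vector $v_f=S_fu$ is twice the block of $T_{f,\pi}(s,0)$ indexed by the points. An estimate with $\|\check T-T_{f,\pi}\|\le1/8$ thus determines a vector within $1/4$ of $v_f$. Normalizing it gives a unit vector $\check v$ with $\langle\check v,v_f\rangle\ge1/2$.

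Let $f$ be uniform among the multilinear polynomials. On each cube $a+\{0,1\}^m$, its $2^m$ values are independent and uniform. For a fixed unit vector $y\in\mathbb R^n$,
$$
\langle y,v_f\rangle=\frac1{2^m\sqrt n}\sum_{a\in\mathbb F^m}\ \sum_{b\in a+\{0,1\}^m}y_b\,\chi(f(b)).
$$
The inner sum is sub-Gaussian with parameter $\sigma_a$, the norm of $y$ on the cube, and $\sum_a\sigma_a^2=2^m$. Sub-Gaussian parameters are subadditive by Hölder's inequality. The Cauchy–Schwarz inequality then shows that $\langle y,v_f\rangle$ has parameter at most $2^{-m/2}$. Hence
$$
P\bigl(\langle y,v_f\rangle\ge1/2\bigr)\le\exp(-2^m/8).
$$

If the data were drawn from $P_0$ independently of $f$, the event $\langle\check v,v_f\rangle\ge1/2$ would therefore have probability at most $\exp(-2^m/8)$. By (22) and the data processing inequality, its probability under the true joint law is at most
$$
\frac{N\log(4/3)+C+\log2}{2^m/8}.
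$$
This is less than $1/2$ when $N\le c\,2^m$, with $c$ small and $m$ large. The risk averaged over $f$ and $\pi$ is then at least $1/16$. Since $m\ge\frac12\sqrt{\log_2D}$, the theorem follows. □
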